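# An Elementary Proof of the Stability Theorem for BASE-PC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantees of Hampton and Doostan for Basis Adaptive Sample Efficient Polynomial Chaos (BASE-PC) rest on one theorem: an adaptively sampled design matrix that is coupled to an independently sampled one is nearly an isometry. The original proof quotes a matrix concentration theorem and two chaining theorems. We prove all three parts from scratch, with explicit constants, by differentiating a trace twice. We then treat a stronger reading of the theorem, in which all supports are controlled on a single event. Integrating a scalar inequality over level sets gives both the restricted isometry property and its weak form, without chaining.

*Keywords:* Polynomial Chaos, Compressive Sensing, Coherence, Matrix Concentration, Restricted Isometry

## 1. Introduction

Polynomial chaos methods quantify the uncertainty in a model output by expanding it in polynomials $\psi_1,\dots,\psi_n$ that are orthonormal for the law of the inputs. The coefficients are fitted to $N$ weighted samples. The fit is stable when the design matrix
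$$D(i,j)=N^{-1/2}\,w(\xi^{(i)})\,\psi_j(\xi^{(i)})$$
is close to an isometry on the relevant sets of columns.

In BASE-PC [1] the basis changes between iterations while old samples are kept, so the rows of $D$ are dependent. Hampton and Doostan assume that $D$ is coupled to a matrix $D_\star$ with independent rows. Their main theorem [1, Theorem 2] then gives three concentration bounds for $D^TD$, on which their recovery results are built. Its proof quotes [2, Theorem 5.44], the restricted isometry theorem [3, Theorem 8.4], and the weak restricted isometry theorem of [4, Section 2.3], which is proved by majorizing measures.

As stated, the theorem takes its suprema over supports outside the probability. Its difficulty is therefore that of a matrix Chernoff bound. The known proofs of such bounds use the noncommutative Khintchine inequality [5, 6], the Golden–Thompson inequality [7, 8], Lieb's concavity theorem [9], or matrix exchangeable pairs [10].

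The sparse recovery corollaries of [1] need more, namely the suprema inside the probability. Estimates of that kind were obtained by Gaussian chaining in [11, 3] and by multiscale nets in [12, 13, 14]. The simplest proof we know is that of Haviv and Regev [13, Section 3]. For flat orthogonal matrices, Burstein, Iosevich and Krause [15] recently reached the optimal sample size by a longer argument. All these results bound the individual entries of a row, whereas [1] uses a finer coherence.

### 1.1. Contributions of This Work

Our main contribution is a short, self-contained proof of the theorem as stated. It adds the rows one at a time, as Ahlswede and Winter do [7]. Where they invoke Golden–Thompson, we integrate the inequality $\varphi''\le\mu\varphi'$, which follows from convexity of the scalar exponential. The bound on the second derivative is standard [16, 10], and this way of integrating is familiar from self-concordant analysis [17]. Together they replace all three quoted theorems.

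Our second contribution is a direct proof of the uniform estimates under the coherence of [1]. The idea of describing large values coarsely and small values finely, by Maurey's sampling method, comes from [12, 13]. Randomized threshold tests come from margin bounds in learning theory [18, 19]. The PAC-Bayesian change of measure was applied to Gram matrices in [20, 21], and we combine it with a self-normalized exponential bound as in [22]. The simplification is that the levels never interact. There are no nested nets, disjoint bands or exceptional sets of rows to keep track of.

Section 2 contains the whole proof of the theorem. Section 3, which that proof does not use, treats uniformity over supports. Section 4 concludes.

## 2. Theoretical Exposition

We fix one iteration of BASE-PC, with a basis of $n\ge2$ functions, and drop the iteration index. Section 2.1 sets the notation, Section 2.2 treats independent rows, and Section 2.3 proves the theorem. Norms are Euclidean or spectral, and logarithms are natural.

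### 2.1. Coherence

The rows of $\sqrt N D_\star$ are independent copies $a^{(1)},\dots,a^{(N)}$ of the weighted basis vector $a\in\mathbb R^n$, which satisfies $\mathbb E\,aa^T=I$. Put
$$G=D^TD,\qquad G^\star=D_\star^TD_\star=\frac1N\sum_{i=1}^N a^{(i)}a^{(i)T}.$$
A subscript $S$ restricts a vector or a square matrix to the indices in $S$. The coherence, denoted $\mu_\star(s)$ in [1], is
$$\mu(s)=\sup_a\max_{|S|\le s}\|a_S\|^2,$$
where $a$ ranges over its possible values. The ratio $\mu(s)/s$ is nonincreasing, because the average of the $s$ largest numbers $a_j^2$ is nonincreasing in $s$.

### 2.2. Matrix Bounds

**Lemma 1.** *Fix $S$, and suppose that $\|a_S\|^2\le\mu$ almost surely. For $0<t\le1$,*
$$\mathbb P\big(\|G^\star_S-I\|>t\big)\le 2|S|\exp\!\big(-t^2N/(4\mu)\big).$$

*Proof.* Discard the coordinates outside $S$. For a symmetric matrix $M$ and a fixed value of $a$, let
$$\varphi(z)=\operatorname{tr}e^{M+zaa^T},\qquad\text{so that}\qquad \varphi'(z)=a^Te^{M+zaa^T}a\ge0 .$$
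Let $\lambda_i$ be the eigenvalues of $M+zaa^T$, and let $\alpha_i$ be the coordinates of $a$ in a corresponding orthonormal eigenbasis. The differentiation rule $(e^A)'=\int_0^1e^{vA}A'e^{(1-v)A}dv$ and convexity of the scalar exponential give
$$\varphi''=\sum_{i,j}\alpha_i^2\alpha_j^2\int_0^1e^{v\lambda_i+(1-v)\lambda_j}dv\le\sum_{i,j}\alpha_i^2\alpha_j^2\,\frac{e^{\lambda_i}+e^{\lambda_j}}2=\|a\|^2\varphi'\le\mu\varphi' .$$
Thus $\varphi'(z)\le e^{\mu z}\varphi'(0)$ for $z\ge0$, and the reverse inequality holds for $z\le0$. Integrating from $0$ to $\theta$, of either sign,
$$\operatorname{tr}e^{M+\theta aa^T}\le\operatorname{tr}e^M+\frac{e^{\mu\theta}-1}{\mu}\,a^Te^Ma. \tag{1}$$

Now $\mathbb E\,a^Te^Ma=\operatorname{tr}e^M$. So adding one independent row multiplies the expected trace by at most $1+(e^{\mu\theta}-1)/\mu$. This is at most $e^{\theta+\mu\theta^2}$ when $|\mu\theta|\le1$. After $N$ rows,
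$$\mathbb E\operatorname{tr}e^{\theta N(G^\star_S-I)}\le|S|\,e^{N\mu\theta^2}.$$
If $\|G^\star_S-I\|>t$, this trace exceeds $e^{Nt^2/(2\mu)}$ for one of the two values $\theta=\pm t/(2\mu)$. Markov's inequality finishes the proof. $\blacksquare$

### 2.3. Coupling

The three couplings of [1] share the form
$$\sup_{S\in\mathfrak S}\mathbb P\big(\|G_S-G^\star_S\|>\tau\big)\le\beta\,e^{-\kappa N/\Lambda}, \tag{2}$$
with $\beta\ge0$ and $\kappa>0$. They differ in the family $\mathfrak S$ and the scale $\Lambda$:
$$
\begin{array}{lll}
\text{(i) non-sparse coupling:}&\mathfrak S=\{\{1,\dots,n\}\},&\Lambda=\mu(n)\log n;\\
\text{(ii) }s\text{-coupling:}&\mathfrak S=\{S:|S|\le s\},&\Lambda=\mu(s)\log n\,\log^3s;\\
\text{(iii) }(s,r)\text{-coupling:}&\mathfrak S=\{S_0\cup R:|R|\le r\},&\Lambda=\mu(s+r)\log n.
\end{array}
$$
Here $s\ge2$, and $S_0$ is a fixed set with $|S_0|\le s$.

**Theorem 1** ([1, Theorem 2]). *Let $0\le\tau<t$, and suppose that (2) holds in one of the three cases. Then, in the same case,*
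$$\sup_{S\in\mathfrak S}\mathbb P\big(\|G_S-I\|>t\big)\le2\beta_\star\,e^{-\kappa'N/\Lambda}, \tag{3}$$
*where*
$$\beta_\star=\max(\beta,1),\qquad\kappa'=\min(\kappa/2,\ \delta^2/96),\qquad\delta=\min(t-\tau,1).$$
*In case (iii) with $r=Cs$, the bound also holds with $\mu(s)\log n$ in place of $\Lambda$ and $\kappa'/(1+C)$ in place of $\kappa'$.*

**Remark 1.** In [1] the coupling is assumed at all levels above some $\epsilon_t$, and $t$ is split into such a level and a positive remainder. Our $\tau$ is that level. The constant $C$ is near one there, so $1+C$ is an absolute factor. The unspecified constants $C_t$ in the prefactors of [1] can be taken equal to $1$.

*Proof.* Fix $S\in\mathfrak S$, and let $\mu$ be the coherence that appears in $\Lambda$. Then $\|a_S\|^2\le\mu$. Also $\mu\log n\le4\Lambda$, since $\log^32>1/4$.

A probability does not decrease when raised to a power in $(0,1]$. Raising the bound of Lemma 1 to the power $\log2/\log(2n)\ge1/(3\log n)$ therefore gives
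$$\mathbb P\big(\|G^\star_S-I\|>\delta\big)\le2e^{-\delta^2N/(12\mu\log n)}\le2e^{-\delta^2N/(48\Lambda)}.$$
By (2) and the triangle inequality, the probability $p$ in (3) is at most $3\beta_\star e^{-2\kappa'N/\Lambda}$. Since $p\le\sqrt p$, this proves (3). The last assertion follows from $\mu(s+r)\le(1+C)\mu(s)$. $\blacksquare$

## 3. Uniformity over Supports

We now move the suprema inside the probability. Section 3.1 gives two lemmas, Sections 3.2 and 3.3 treat independent rows, and Section 3.4 returns to coupled rows.

### 3.1. Preliminaries

Let $2\le r,s\le n$. Write $\mu=\mu(r)$ and $\ell=1+\log r$, and put
$$Pf=\mathbb Ef(a),\qquad P_Nf=\frac1N\sum_{i=1}^N f(a^{(i)}),\qquad\rho=\max_{|R|\le r}\|G^\star_R-I\|.$$

The unit sphere of $\mathbb R^r$ has a $1/4$-net of at most $9^r$ points. Over such a net, $\|A\|\le2\max_x\|Ax\|$ for every $A$, and $\|A\|\le2\max_x|x^TAx|$ for symmetric $A$ [2, Lemmas 5.2–5.4]. Let $\mathcal N$ be the union of these nets over all supports of size $r$. Then
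$$|\mathcal N|\le(9n)^r,\qquad\rho\le2\max_{x\in\mathcal N}\big|(P_N-P)\langle a,x\rangle^2\big|. \tag{4}$$

Levels $\gamma$ range over $(0,\sqrt\mu\,]$, and so do integrals in $\gamma$ unless indicated otherwise. Put $\gamma_0=\sqrt{\mu/r}$ and $\bar\gamma=\max(\gamma,\gamma_0)$. Then
$$\int\frac{2\gamma}{\bar\gamma^2}\,d\gamma=\ell,\qquad\int\frac{d\gamma}{\bar\gamma}\le\ell. \tag{5}$$

We write $\mathrm{KL}(\nu\|\pi)=\int\log(d\nu/d\pi)\,d\nu$ for relative entropy. The first lemma gives a random description $\omega$ of $x$ that has small entropy and determines $\langle a,x\rangle$ to within $\varepsilon\gamma$.

**Lemma 2.** *Let $0<\varepsilon\le1/10$. For each level $\gamma$ there are a probability measure $\pi$, a function $Z(a,\omega)$, and probability measures $\nu_x$ for $x\in\mathcal N$, such that*
$$\mathrm{KL}(\nu_x\|\pi)\le\frac{H}{\bar\gamma^2},\qquad\nu_x\big(|Z(a,\omega)-\langle a,x\rangle|>\varepsilon\gamma\big)\le\frac{\varepsilon\,q_x(a)}{\mu}$$
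*for every possible $a$. Here $H=K_\varepsilon\,\mu\log r\log n$, with $K_\varepsilon$ depending only on $\varepsilon$. The function $q_x(a)$ is a convex combination of $a_1^2,\dots,a_n^2$ whose coefficients depend only on $x$. For $\gamma\le\gamma_0$, we have $Z=\langle a,x\rangle$ almost surely under $\nu_x$.*

*Proof.* For $\gamma\le\gamma_0$, let $\pi$ be uniform on $\mathcal N$, let $\nu_x$ be the point mass at $x$, and let $Z=\langle a,\omega\rangle$. The entropy is at most $r\log(9n)=\mu\log(9n)/\gamma_0^2$.

For $\gamma>\gamma_0$, set
$$m=\Big\lceil\frac{8\mu\log(4r^2/\varepsilon)}{\varepsilon^2\gamma^2}\Big\rceil,\qquad\frac1{\sigma^2}=\frac{8\mu\log(4n/\varepsilon)}{\varepsilon^2\gamma^2}.$$
Let $\omega=(y_1,\dots,y_m,z)$ have independent components with the following laws.

- Under $\pi$, each $y_k$ is uniform on $\{0,\pm\sqrt r e_1,\dots,\pm\sqrt r e_n\}$, and $z$ is Gaussian with mean $0$ and covariance $\sigma^2I$.
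- Under $\nu_x$, each $y_k$ equals $\sqrt r\operatorname{sgn}(x_j)e_j$ with probability $|x_j|/\sqrt r$, and equals $0$ otherwise. The Gaussian $z$ is shifted to have mean $x$.

The second law is well defined because $\|x\|_1\le\sqrt r$, and under it every component has mean $x$. The entropy is at most $m\log(2n+1)+1/(2\sigma^2)$. Since $\gamma^2\le\mu$, this is at most $H/\gamma^2$ for a suitable $K_\varepsilon$.

Split $a=a'+a''$, where $a''$ keeps the $r$ entries of largest magnitude, with ties broken by index. Then $\|a''\|^2\le\mu$ and $\|a'\|_\infty^2\le\mu/r$. Define
$$Z=\frac1m\sum_{k=1}^m\langle a',y_k\rangle+\langle a'',z\rangle .$$
Let $R$ be a set of size $r$ that supports $x$. Under $\nu_x$ we have $\langle a',y_k\rangle^2\le B:=\min(\mu,r\|a_R\|^2)$. Apply Hoeffding's scalar inequality to the average and the Gaussian tail bound to the last term, each at deviation $\varepsilon\gamma/2$. The failure probability is at most
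$$2\Big(\frac{\varepsilon}{4r^2}\Big)^{\mu/B}+2\Big(\frac{\varepsilon}{4n}\Big)^{\mu/\|a''\|^2}\le\frac\varepsilon\mu\Big(\frac{\|a_R\|^2}{2r}+\frac{\|a\|^2}{2n}\Big).$$
Here we used $p^{1/v}\le vp$ for $0<p\le1/e$ and $0<v\le1$. A term with $B=0$ or $a''=0$ is absent. The last bracket is $q_x(a)$. $\blacksquare$

The second lemma controls all descriptions at all levels on one event.

**Lemma 3.** *Let $\varepsilon>0$. For each level $\gamma$, fix a probability measure $\pi$, a function $Y(a,\omega)$ and a number $\lambda>0$, all depending measurably on $\gamma$. Put $V=\int d\gamma/\lambda$. With probability at least $1-2e^{-\varepsilon N/V}$,*
$$\Big|(P_N-P)\int\mathbb E_\nu Y\,d\gamma\Big|\le(P_N+P)\int\lambda\,\mathbb E_\nu Y^2\,d\gamma+\int\frac{\mathrm{KL}(\nu\|\pi)}{\lambda N}\,d\gamma+\varepsilon$$
*simultaneously for all measurable families $\nu=\nu_\gamma$ for which the right side is finite.*

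*Proof.* For all real $y$ we have $e^{y-y^2}\le1+y+y^2$. Indeed, $e^y\le1+y+y^2$ for $y\le1$, and $e^{y-y^2}\le1$ for $y\ge1$. By independence of the rows,
$$\Phi(\omega)=N\big[\lambda(P_N-P)Y-\lambda^2(P_N+P)Y^2\big]$$
therefore satisfies $\mathbb Ee^{\Phi(\omega)}\le1$ for each $\omega$. Hence $X_\gamma=\log\int e^\Phi d\pi$ satisfies $\mathbb Ee^{X_\gamma}\le1$. For every $\nu$, Jensen's inequality gives
$$\mathbb E_\nu\Phi\le\mathrm{KL}(\nu\|\pi)+X_\gamma. \tag{6}$$

By convexity, the average $X=V^{-1}\int X_\gamma\,d\gamma/\lambda$ also satisfies $\mathbb Ee^X\le1$. So $X\le\varepsilon N/V$, except with probability $e^{-\varepsilon N/V}$. Divide (6) by $\lambda N$ and integrate over $\gamma$. Then repeat with $-Y$. $\blacksquare$

### 3.2. Restricted Isometry

Below, $C_t$ and $c_t$ denote positive constants that depend only on $t$.

**Theorem 2.** *Let $0<t\le1$. If $N\ge C_t\,\mu(r)\log^2r\,\log n$, then*
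$$\mathbb P\Big(\max_{|R|\le r}\|G^\star_R-I\|>t\Big)\le2e^{-c_tN/\mu(r)}.$$

*Proof.* For $x\in\mathcal N$, write $u=\langle a,x\rangle$ and $q=q_x(a)$. Since $u^2\le\mu$, we have $u^2=\int2\gamma\,\mathbf 1\{|u|>\gamma\}\,d\gamma$. With the objects of Lemma 2, put
$$Y=2\gamma\,\mathbf 1\{|Z|>\gamma\},\qquad Q(a)=\int\mathbb E_{\nu_x}Y\,d\gamma .$$
If $|Z-u|\le\varepsilon\gamma$, then $Z$ and $u$ lie on the same side of both $\gamma$ and $-\gamma$, unless $\gamma$ belongs to
$$J=\big[\,|u|/(1+\varepsilon),\ |u|/(1-\varepsilon)\,\big].$$
Consequently
$$|Q-u^2|\le\int_J2\gamma\,d\gamma+\frac{\varepsilon q}{\mu}\int2\gamma\,d\gamma\le5\varepsilon u^2+\varepsilon q. \tag{7}$$

Apply Lemma 3 with $\lambda=\varepsilon/(2\gamma)$, so that $\lambda Y^2=\varepsilon Y$ and $V=\mu/\varepsilon$. By (5), the entropy term is at most $H\ell/(\varepsilon N)$, which is at most $\varepsilon$ once $N\ge H\ell/\varepsilon^2$. So, except with probability $2e^{-\varepsilon^2N/\mu}$,
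$$|(P_N-P)Q|\le\varepsilon(P_N+P)Q+2\varepsilon\qquad\text{for all }x\in\mathcal N .$$

Both $(P_N+P)u^2$ and $(P_N+P)q$ are at most $2+\rho$. Together with (7), this gives
$$|(P_N-P)u^2|\le6\varepsilon(2+\rho)+\varepsilon(1+6\varepsilon)(2+\rho)+2\varepsilon\le9\varepsilon(2+\rho).$$
By (4), $\rho\le18\varepsilon(2+\rho)$. The choice $\varepsilon=t/54$ yields $\rho\le t$. $\blacksquare$

### 3.3. Weak Restricted Isometry

The same two lemmas give the weak restricted isometry property of Candès and Plan [4].

**Theorem 3.** *Let $0<t\le1$, fix $S_0$ with $|S_0|\le s$, and put $\Lambda'=(\mu(s)+\mu(r)\log^3r)\log n$. If $N\ge C_t\Lambda'$, then*
$$\mathbb P\Big(\max_{|R|\le r}\|G^\star_{S_0\cup R}-I\|>t\Big)\le6e^{-c_tN/\Lambda'}.$$

*Proof.* We may take $R$ disjoint from $S_0$. By Lemma 1 and Theorem 2, both $\|G^\star_{S_0}-I\|$ and $\rho$ are at most $t/2$, except with probability $4e^{-c_tN/\Lambda'}$. This controls the two diagonal blocks. The off-diagonal block has norm at most
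$$2\sup_{h,x}\big|(P_N-P)\big(\langle a,h\rangle u\big)\big|, \tag{8}$$
where $h$ ranges over unit vectors supported on $S_0$, and $u=\langle a,x\rangle$ with $x\in\mathcal N$.

For $\gamma>\gamma_0$, let $f=\operatorname{sgn}(Z)\mathbf 1\{|Z|>\gamma\}$. For $\gamma\le\gamma_0$, let $f$ be $Z/\gamma_0$ clipped to $[-1,1]$. If $Z$ were equal to $u$ at every level, then $\int f\,d\gamma$ would equal $u$. Put $L=\int\mathbb E_{\nu_x}f\,d\gamma$. The argument for (7), together with $q\le\mu$, gives
$$|L-u|\le2|J|+\frac{2\varepsilon q}{\sqrt\mu}\le5\varepsilon|u|+2\varepsilon\sqrt q. \tag{9}$$
Splitting the levels at $\gamma_0$ and using (7), we also have
$$\int\bar\gamma\,\mathbb E_{\nu_x}f^2\,d\gamma\le u^2+Q/2\le2u^2+q .$$

Append to $\omega$ an independent Gaussian vector $g\in\mathbb R^{S_0}$ with covariance $(\ell\bar\gamma^2/\mu(s))I$. Give it mean $0$ under $\pi$ and mean $h$ under $\nu$. This adds $\mu(s)/(2\ell\bar\gamma^2)$ to the entropy. Take $Y=\langle a_{S_0},g\rangle f$ and $\lambda=\varepsilon/(\ell\bar\gamma)$. Then $\int\mathbb E_\nu Y\,d\gamma=\langle a,h\rangle L$ and $V\le\ell\mu/\varepsilon$. Since $\mathbb E_\nu Y^2\le\langle a,h\rangle^2+\ell\bar\gamma^2\,\mathbb E_\nu f^2$, (5) gives
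$$\int\lambda\,\mathbb E_\nu Y^2d\gamma\le\varepsilon\big(\langle a,h\rangle^2+2u^2+q\big),\qquad\int\frac{\mathrm{KL}(\nu\|\pi)}{\lambda N}\,d\gamma\le\frac{\ell^2H+\ell\mu(s)}{\varepsilon N}.$$
Choose $\varepsilon=t/140$, and choose $C_t$ so large that the last quantity is at most $\varepsilon$.

On the event that controls the diagonal blocks, each of $\langle a,h\rangle^2$, $u^2$ and $q$ has integral at most $3$ against $P_N+P$. Lemma 3 therefore gives $|(P_N-P)(\langle a,h\rangle L)|\le14\varepsilon$ for all $h$ and $x$, except with a further probability $2e^{-\varepsilon^2N/(\ell\mu)}$. By (9) and Cauchy–Schwarz, replacing $L$ by $u$ costs at most $21\varepsilon$. Hence (8) is at most $70\varepsilon=t/2$. $\blacksquare$

### 3.4. Coupled Samples

**Corollary 1.** *Let $0\le\tau<t$. In case (ii), if (2) holds with the supremum inside the probability, then so does (3), for some $\kappa'>0$ that depends only on $\kappa$ and $t-\tau$. The same is true in case (iii) whenever $\mu(r)\log^3r\le A\,\mu(s+r)$, with $\kappa'$ depending also on $A$.*

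**Remark 2.** Some restriction on $r$ is necessary, because the uniform version of (iii) is false for $r=s$. Let $D=D_\star$, let $a$ be a uniformly random row of the $\pm1$ Walsh matrix of order $n=4^j$, and let $r=s=\sqrt n$. Then $\mu(s)=s$.

By [23, Theorem 3.1], there is $c>0$ with the following property. If each row is kept independently with probability $cs\log^2n/n$, then with probability $1-o(1)$ the kept rows annihilate a nonzero $s$-sparse vector. A sample of $N=\lfloor\frac c2s\log^2n\rfloor$ independent rows can be coupled to lie among the kept rows with probability $1-o(1)$. For $t<1$, the uniform failure probability thus tends to $1$, while the right side of (3) tends to $0$. So for $r=s$, part (iii) can hold only in its stated form, which is Theorem 1.

*Proof.* Put $\delta=\min(t-\tau,1)$. Theorem 2 with $r=s$, or Theorem 3, gives constants $c,C>0$ such that
$$\mathbb P\Big(\max_{S\in\mathfrak S}\|G^\star_S-I\|>\delta\Big)\le6e^{-cN/\Lambda}\qquad\text{for }N\ge C\Lambda .$$
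Decrease $c$ so that $c\le1/C$. The bound then holds trivially for $N<C\Lambda$ as well. By the triangle inequality, the probability $p$ to be estimated is at most $7\beta_\star e^{-3\kappa'N/\Lambda}$, where $\kappa'=\min(\kappa,c)/3$. Now use $p\le p^{1/3}$. $\blacksquare$

## 4. Conclusions

All three parts of the stability theorem for BASE-PC follow from inequality (1), which is proved by one-variable calculus. The uniform estimates needed for sparse recovery follow from scalar inequalities integrated over level sets. They hold for the coherence $\mu(s)$ itself, and the restricted isometry bound saves one factor of $\log s$ relative to [1].

We have not optimized the dependence on $t$ in Section 3, and for flat orthogonal matrices the sample size in [15] is smaller than that of Theorem 2. As in [1], the existence of a coupling remains a hypothesis.
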